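\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{From uniqueness to solvability for polynomial generalized variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorems on the unique solvability of generalized variational inequalities with polynomial or weakly homogeneous mappings usually combine a condition for uniqueness with a condition at infinity for existence. We show that, for polynomial mappings, existence can be deduced from uniqueness when the constant terms of both mappings vary. Over a polyhedron or a product of second-order cones, if every choice of the constant terms gives at most one solution, then every choice gives exactly one. For general closed convex sets this statement is false. It becomes true for all semialgebraic sets and all cones once uniqueness is stable, that is, once the natural mappings separate any two given points uniformly in the constant terms. For semialgebraic sets, stable uniqueness is equivalent to unique solvability together with a uniform global H\"older error bound. A version for arbitrary closed convex sets is also proved. These results assume neither monotonicity nor any condition on the leading terms. The main tool is a nonsmooth extension of the theorem that injective real polynomial mappings are surjective.\vspace{3mm}

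\noindent{\bf Key words:} Generalized variational inequality, Polynomial mapping, Global unique solvability, Error bound, Semialgebraic set, Second-order cone.\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications (2020):} 90C33, 49J40, 14P10
\end{abstract}

\section{Introduction}

A basic question about variational inequalities (VIs) and complementarity problems (CPs) is when they have exactly one solution. For affine problems over polyhedra, uniqueness already implies existence: if there is at most one solution for every constant term, then there is exactly one \cite{FP03,R92,STW58}. For nonlinear problems the two properties are independent, and existence is normally obtained from a growth condition (see \cite{FP03,MK77}).

For the generalized variational inequality (GVI), which involves two mappings $f,g$ and a closed convex set $K$, the classical result is due to Pang and Yao \cite{PY95}. It requires $f$ to be strongly monotone with respect to $g$. Bai, Huang and Zheng \cite{BHZ20} observed that this property fails for many polynomial and weakly homogeneous pairs. They replaced it by strict monotonicity, which gives uniqueness, and by conditions on the leading terms $f^\infty,g^\infty$, which give existence. Each of the latter conditions forces zero to be the only solution of the \emph{recession problem}, the GVI for $f^\infty,g^\infty$ over the recession cone of $K$.

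The same hypothesis appears in the theorems of Gowda \cite[Theorem 6.1]{G17} and Gowda and Sossa \cite[Theorem 7.1]{GS19}, extended to pairs in \cite{BHZ20}, which say that a CP with at most one solution for every constant term of $f$ has exactly one. Gowda remarked that it is unclear whether the hypothesis is superfluous. It is restrictive, since it fails even for $f(x)=(x_1,x_2^3)$, $g(x)=x$ and $K=\mathbb R^2_+$.

Polynomial \emph{equations} need no such hypothesis. Bia\l ynicki-Birula and Rosenlicht \cite{BR62} proved that an injective polynomial mapping of $\mathbb R^n$ is surjective, which is the real counterpart of the Ax--Grothendieck theorem. Pham and Nguyen \cite[Proposition 4.9]{PN19} applied this theorem to one of the two mappings of a polynomial CP, and obtained existence under an additional boundedness assumption. The theorem does not apply to the GVI itself. Its equation reformulation contains the projection onto $K$, and injective semialgebraic mappings need not be surjective.

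In this paper we establish such a principle for GVIs. The point is to vary the constant terms of \emph{both} mappings, that is, to consider all the problems GVI$(f+p,g+q,K)$. For polynomial $f$ and $g$ we obtain three main results.
\begin{itemize}
\item First, for semialgebraic $K$, a stable form of uniqueness is equivalent to the unique solvability of all these problems together with a global H\"older error bound whose constants do not depend on $(p,q)$ (Theorem \ref{main}). For a polyhedron, plain uniqueness suffices. This follows from an extension of the theorem of \cite{BR62} to equations containing an arbitrary semialgebraic Lipschitz mapping (Theorem \ref{ax}).
\item Second, on any class of closed convex sets that is closed under translations, dilations and limits, uniqueness implies existence (Theorem \ref{class}). In particular, a polynomial pair that is strictly monotone on the whole space gives a uniquely solvable GVI over every closed convex set.
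\item Third, plain uniqueness also suffices over products of second-order cones (Theorem \ref{soc}), although there it is weaker than stable uniqueness.
\end{itemize}
The first result also addresses the error bound and stability questions raised at the end of \cite{BHZ20}.

Section \ref{s2} collects the tools. Section \ref{s3} introduces the two uniqueness properties and shows by examples why the hypotheses are needed. The main results are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}. Section \ref{s7} specializes them and compares them with earlier results, and Section \ref{s8} concludes.

\section{Preliminary}\label{s2}

Throughout, $H$ and $E$ are finite dimensional real Hilbert spaces, and $K\subseteq H$ is nonempty, closed and convex. We write $\Pi_K$ for the projection onto $K$, which is nonexpansive, and $K^\infty$ for the recession cone. The \emph{lineality space} of $K$ is $K^\infty\cap(-K^\infty)$. The dual of a cone $C$ is $C^*$. A mapping $F$ is \emph{proper} if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.

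Limits of sets are taken in the sense of Painlev\'e and Kuratowski. For nonempty closed convex sets, $K_j\to K$ if and only if $\Pi_{K_j}\to\Pi_K$ pointwise. A sequence of closed convex sets with a common point has a subsequence converging to a closed convex set \cite[Chapter 4]{RW98}. We often use that pointwise convergence of mappings with a common Lipschitz constant is locally uniform.

\subsection{Generalized variational inequalities}

For continuous $f,g:H\to H$, the problem GVI$(f,g,K)$ asks for $x\in H$ with
$$
g(x)\in K,\qquad \langle f(x),y-g(x)\rangle\ge0\quad\forall y\in K .
$$
Put $\Psi:=(g,f)$ and
$$
M:=\{(y,z)\in K\times H\mid \langle z,y'-y\rangle\ge0\ \ \forall y'\in K\},\qquad D:=M-M .
$$
Then $(y,z)\in M$ if and only if $y=\Pi_K(y-z)$. Hence $(y,z)\mapsto y-z$ is a homeomorphism of $M$ onto $H$. Every $(u,v)\in D$ satisfies $\langle u,v\rangle\le0$. If $K$ is a cone, then $M=\{(y,z)\in K\times K^*\mid\langle y,z\rangle=0\}$.

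The \emph{natural mapping} of GVI$(f+p,g+q,K)$ is
$$
N_{p,q}(x):=g(x)+q-\Pi_K[g(x)-f(x)+q-p].
$$
Its zeros are the solutions of that problem. More generally,
\begin{equation}\label{shift}
N_{p,q}(x)=r\iff N_{p-r,q-r}(x)=0\iff \Psi(x)+(q-r,p-r)\in M .
\end{equation}

\subsection{Injective mappings and degree theory}

By invariance of domain, a continuous injection $F:H\to H$ is open. Therefore it is a homeomorphism of $H$ onto $H$ if and only if it is surjective, and if and only if it is proper.

\begin{lemma}[\cite{BR62}]\label{br}
An injective polynomial mapping $H\to H$ is surjective, and hence a homeomorphism.
\end{lemma}

The next lemma is a standard degree argument, familiar from the theory of weakly univalent mappings \cite{GSz99}.

\begin{lemma}\label{lim}
Let $F_j:H\to H$ be continuous injections converging locally uniformly to a homeomorphism $F$ of $H$. If $F_j(x_j)\to w$, then $x_j\to F^{-1}(w)$. In particular, if $\{F_j(x_j)\}$ is bounded, then so is $\{x_j\}$.
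\end{lemma}
\begin{proof}
Let $\Omega$ be any open ball centred at $F^{-1}(w)$. Then $\deg(F-w,\Omega,0)=\pm1$. The mappings $F_j-F_j(x_j)$ converge to $F-w$ uniformly on $\cl\Omega$. For large $j$ they have the same degree, and so have a zero in $\Omega$. By injectivity this zero is $x_j$. The last assertion follows by passing to subsequences.
\end{proof}

\subsection{Semialgebraic sets}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. A mapping is semialgebraic if its graph is. A \emph{semialgebraic curve} is a semialgebraic mapping defined for all large $t\in\mathbb R$. We use the following facts (see \cite[Chapter 2]{BCR98} and \cite{D98}).
\begin{description}
\item[(S1)] Sets and mappings defined from semialgebraic ones by first-order formulas are semialgebraic. This covers infima, suprema, derivatives and pointwise limits.
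\item[(S2)] A semialgebraic function of $t\in\mathbb R$ is, for large $t$, of class $C^1$, constant or strictly monotone, and bounded in absolute value by a power of $t$.
\item[(S3)] If a semialgebraic subset of $\mathbb R\times E$ has a nonempty fibre over every large $t$, then it contains the graph of a semialgebraic curve.
\item[(S4)] (\L ojasiewicz) If $\varphi,\psi:E\to\mathbb R$ are continuous and semialgebraic and $\psi^{-1}(0)\subseteq\varphi^{-1}(0)$, then $|\varphi(z)|^\nu\le c(1+\|z\|)^k|\psi(z)|$ on $E$ for some $c,k,\nu>0$.
\end{description}

\section{Discussions of the uniqueness property}\label{s3}

For $x,x'\in H$ define
\begin{equation}\label{delta}
\delta(x,x'):=\inf_{p,q\in H}\|N_{p,q}(x)-N_{p,q}(x')\|.
\end{equation}
Since $N_{p-r,q-r}=N_{p,q}-r$, this is also the infimum of the residual $\|N_{p,q}(x)\|$ over those $(p,q)$ for which $x'$ is a solution.

\begin{definition}
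The pair $(f,g)$ has
\begin{description}
\item[\rm(i)] the \emph{uniqueness property} on $K$ if GVI$(f+p,g+q,K)$ has at most one solution for all $p,q\in H$;
\item[\rm(ii)] the \emph{stable uniqueness property} on $K$ if $\delta(x,x')>0$ whenever $x\ne x'$.
\end{description}
\end{definition}

By \eqref{shift}, (i) says that every $N_{p,q}$ is injective, that is, the norm in \eqref{delta} never vanishes for $x\neq x'$. Property (ii) says that its infimum does not vanish either. It concerns two fixed points at a time, and imposes no growth as $\|x\|\to\infty$ and no rate as $x'\to x$.

\begin{proposition}\label{chord}
The uniqueness property holds if and only if $\Psi(x)-\Psi(x')\notin D$ for all $x\ne x'$. The stable uniqueness property holds if and only if $\Psi(x)-\Psi(x')\notin\cl D$ for all $x\ne x'$. If $K$ is a polyhedron, the two properties coincide.
\end{proposition}
\begin{proof}
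Two points $x,x'$ solve a common problem exactly when one translation takes both $\Psi(x)$ and $\Psi(x')$ into $M$. This proves the first assertion.

If $N_{p,q}(x)-N_{p,q}(x')=r$, then $\Psi(x)-\Psi(x')-(r,r)\in D$ by \eqref{shift}. So $\delta(x,x')=0$ implies $\Psi(x)-\Psi(x')\in\cl D$. Conversely, let $m_j,m_j'\in M$ and $m_j-m_j'\to\Psi(x)-\Psi(x')$. Put $(q_j,p_j):=m_j'-\Psi(x')$. Then $N_{p_j,q_j}(x')=0$ and $\Psi(x)+(q_j,p_j)-m_j\to0$. The mapping $(y,z)\mapsto y-\Pi_K(y-z)$ is Lipschitz and vanishes on $M$, so $N_{p_j,q_j}(x)\to0$.

If $K$ is a polyhedron, then $M$ is a finite union of polyhedra. The same holds for $D$, which is therefore closed.
\end{proof}

Recall that $f$ is \emph{strictly monotone with respect to $g$ on $K$} if
$$
\langle f(x)-f(x'),g(x)-g(x')\rangle>0\quad\text{whenever } x\ne x' \text{ and } g(x),g(x')\in K .
$$
By Proposition \ref{chord}, strict monotonicity on $H$ implies stable uniqueness on every $K$.

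The following examples, all in $H=\mathbb R^2$, show what can be expected. First, plain uniqueness is not enough for general semialgebraic sets.

\begin{example}\label{hyp}
Let $K=\{y\in\mathbb R^2_+\mid y_1y_2\ge1\}$, $g(x)=x$ and $f(x)=(x_2,-x_1)$. Suppose that $x\ne x'$ solve a common problem, and let $(y,z),(y',z')$ be the corresponding points of $M$. The nonnegative numbers $\langle z,y'-y\rangle$ and $\langle z',y-y'\rangle$ add up to zero, because $f$ is skew. So $\langle z,\cdot\rangle$ and $\langle z',\cdot\rangle$ attain their minima over $K$ at $(y+y')/2$, an interior point of $K$. Hence $z=z'=0$, which contradicts the injectivity of $f$. Thus the uniqueness property holds on $K$, and likewise on every $tK$ with $t>0$. But GVI$(f,g,K)$ has no solution, since a solution would satisfy $x_1>0$ and $f(x)\in(K^\infty)^*=\mathbb R^2_+$.
\end{example}

Second, it is not enough to vary $p$ alone, even for a polyhedron.

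\begin{example}\label{ray}
Let $K=\{(1,t)\mid t\ge0\}$, $g(x)=(x_1^3-x_2^3,x_2)$ and $f(x)=(0,x_2-x_1)$. Then $g$ is a homeomorphism, and $g(x)=(1,t)$ gives $f_2(x)=t-(1+t^3)^{1/3}$. This function of $t\geq0$ is negative and strictly increasing. So $f$ is strictly monotone with respect to $g$ on $K$, and GVI$(f+p,g,K)$ has at most one solution for every $p$. For $p=0$ it has none.
\end{example}

Third, polynomials cannot be replaced by arbitrary weakly homogeneous mappings, that is, by positively homogeneous mappings plus terms of lower growth.

\begin{example}
Let $K=\mathbb R^2$, $g(x)=x$ and $f(x)=(x_1,x_2/(1+|x_2|))$. Then $f$ is weakly homogeneous, semialgebraic and strictly monotone, but there is no solution for $p=(0,1)$.
\end{example}

\section{Solvability derived by using reflected limits}\label{s4}

We first prove a result on equations in which convexity plays no role. For $T=0$, its first assertion is Lemma \ref{br}.

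\begin{theorem}\label{ax}
Let $a:H\to E$ and $b:H\to H$ be polynomial, and let $T:E\to H$ be Lipschitz and semialgebraic. Suppose that
\begin{equation}\label{sep}
\delta(x,x'):=\inf_{s\in E}\|b(x)-T(a(x)+s)-b(x')+T(a(x')+s)\|
\end{equation}
is positive whenever $x\ne x'$. Then $x\mapsto b(x)-T(a(x)+s)$ is a homeomorphism of $H$ for every $s\in E$. Moreover, there are $c,k,\nu>0$ such that
\begin{equation}\label{loj}
\|x-x'\|^\nu\le c\,\big(1+\|x\|+\delta(x,x')\big)^k\,\delta(x,x')\qquad\forall x,x'\in H .
\end{equation}
\end{theorem}

The idea is as follows. If solutions escape to infinity, we reflect the graph of $T$ so that the escaping point is exchanged with a fixed one. The reflected mappings converge to a mapping that is affine in one more direction, and this permits an induction.

Let $\ell$ be a Lipschitz constant of $T$, and put
$$
\mathcal D(u):=\cl\{T(s+u)-T(s)\mid s\in E\}.
$$
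Let $\mathcal T$ be the set of all semialgebraic $S:E\to H$ such that $S(y+u)-S(y)\in\mathcal D(u)$ for all $y,u\in E$. Then $T\in\mathcal T$, and every member of $\mathcal T$ is $\ell$-Lipschitz. The set $\mathcal T$ is closed under translation of the argument, under addition of constants, and under pointwise limits that are semialgebraic. It is also closed under the \emph{reflection} $S\mapsto-S(-\,\cdot)$, because
$$
-S(-y-u)+S(-y)=S(y'+u)-S(y')\quad\text{with } y'=-y-u .
$$
For $S\in\mathcal T$ put $F_S:=b-S\circ a$. Then
$$
\|F_S(x)-F_S(x')\|\ge\dist\big(b(x)-b(x'),\mathcal D(a(x)-a(x'))\big)=\delta(x,x').
$$
So under the hypothesis of Theorem \ref{ax}, \emph{every $F_S$ with $S\in\mathcal T$ is injective}. Finally, let
$$
\Lambda(S):=\{u\in E\mid S(y+\tau u)-S(y)=\tau\,(S(u)-S(0))\ \ \forall y\in E,\ \tau\in\mathbb R\}.
$$
This is a linear subspace, it is unchanged by reflection, and it equals $E$ exactly when $S$ is affine.

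The next lemma uses the fact that an unbounded semialgebraic curve is asymptotically invariant under a line of translations. This idea is due, in much greater generality, to Peterzil and Steinhorn \cite{PS99}.

\begin{lemma}\label{line}
Let $S\in\mathcal T$, let $y(t)$ be a semialgebraic curve in $E$, and put
$$
S_t(u):=S(y(t)+u)-S(y(t)).
$$
\begin{description}
\item[\rm(i)] As $t\to\infty$, $S_t$ converges locally uniformly to some $S'\in\mathcal T$. Moreover, $\Lambda(S)\subseteq\Lambda(S')$, and $S-S'$ is invariant under translations by $\Lambda(S)$.
\item[\rm(ii)] If $\dist(y(t),\Lambda(S))\to\infty$, then $\dim\Lambda(S')>\dim\Lambda(S)$.
\end{description}
\end{lemma}
\begin{proof}
(i) For fixed $u$, the curve $S_t(u)$ is semialgebraic and bounded by $\ell\|u\|$, so it converges by (S2). The limit $S'$ is semialgebraic by (S1). Since $S_t\in\mathcal T$, we get $S'\in\mathcal T$, and the convergence is locally uniform. For $v\in\Lambda(S)$ we have $S_t(u+\tau v)-S_t(u)=\tau(S(v)-S(0))$. This identity passes to $S'$ and gives the remaining assertions.

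(ii) Replacing $y(t)$ by its projection onto $\Lambda(S)^\perp$ does not change $S_t$. So assume $y(t)\in\Lambda(S)^\perp$ and $\|y(t)\|\to\infty$. By (S2) we may reparametrize the curve so that $\|y(t)\|=t$ for large $t$. Then $y(t)/t$ converges to a unit vector $e\in\Lambda(S)^\perp$. Each coordinate of the derivative $\dot y(t)$ has a limit in $[-\infty,\infty]$, so $\dot y(t)\to e$ by l'H\^opital's rule. Thus, for fixed $\tau\in\mathbb R$,
$$
h_t:=y(t+\tau)-y(t)\to\tau e .
$$
Letting $t\to\infty$ in the identity $S_{t+\tau}(u)=S_t(u+h_t)-S_t(h_t)$ gives
$$
S'(u+\tau e)=S'(u)+S'(\tau e)\qquad\forall u\in E,\ \tau\in\mathbb R .
$$
In particular, $\tau\mapsto S'(\tau e)$ is additive and continuous, hence linear. Therefore $e\in\Lambda(S')\setminus\Lambda(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ax}]
First, we show that $F_S$ is a homeomorphism for every $S\in\mathcal T$, by downward induction on $\dim\Lambda(S)$. If $\Lambda(S)=E$, then $F_S$ is an injective polynomial mapping and Lemma \ref{br} applies.

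Let $\Lambda(S)\ne E$, and assume the claim for all $S'\in\mathcal T$ with $\dim\Lambda(S')>\dim\Lambda(S)$. It suffices to show that $F_S$ is proper. If it is not, (S3) gives a semialgebraic curve $x(t)$ with $\|x(t)\|\ge t$ along which $F_S$ is bounded. Put $y(t):=a(x(t))$. By (S2) there are two cases.

{\bf Case 1}: $\dist(y(t),\Lambda(S))$ is bounded for large $t$. Apply Lemma \ref{line} to a ray $t\mapsto te$ with $e\notin\Lambda(S)$. We obtain $S'\in\mathcal T$ such that $F_{S'}$ is a homeomorphism, by the induction hypothesis. The mapping $S-S'$ is Lipschitz and invariant under $\Lambda(S)$, so it is bounded along $y(t)$. Hence
$$
F_{S'}(x(t))=F_S(x(t))+(S-S')(y(t))
$$
is bounded. This contradicts the properness of $F_{S'}$.

{\bf Case 2}: $\dist(y(t),\Lambda(S))\to\infty$. Apply Lemma \ref{line} to the curve $y(t)$, and let $R_t$ be the reflection of $S_t$:
$$
R_t(u):=-S_t(-u)=S(y(t))-S(y(t)-u).
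$$
The mappings $R_t\in\mathcal T$ converge locally uniformly to the reflection $R$ of $S'$, and $\dim\Lambda(R)>\dim\Lambda(S)$. So the injections $F_{R_t}$ converge locally uniformly to $F_R$, which is a homeomorphism by the induction hypothesis. On the other hand,
$$
F_{R_t}(x(t))=b(x(t))-S(y(t))+S(0)=F_S(x(t))+S(0)
$$
is bounded, while $\|x(t)\|\to\infty$. This contradicts Lemma \ref{lim}.

The induction is complete. Taking $S=T(\cdot+s)$ proves the first assertion.

Second, we show that for every $\rho\ge0$ the number
$$
\mu(\rho):=\sup\{\|x'\|\mid x,x'\in H,\ \|x\|\le\rho,\ \delta(x,x')\le\rho\}
$$
is finite. Otherwise (S3) gives semialgebraic curves $x(t),x'(t),s(t)$ with
$$
\|x(t)\|\le\rho,\qquad\|x'(t)\|\ge t,\qquad\|F_{T_t}(x(t))-F_{T_t}(x'(t))\|\le\rho+1,
$$
where $T_t(u):=T(s(t)+u)-T(s(t))$. Since $\|T_t(u)\|\le\ell\|u\|$, the curve $F_{T_t}(x(t))$ is bounded, and hence so is $F_{T_t}(x'(t))$. By Lemma \ref{line}(i) and the first part, the injections $F_{T_t}$ converge locally uniformly to a homeomorphism. This again contradicts Lemma \ref{lim}.

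Last, $\mu$ is nondecreasing and semialgebraic, so $\mu(\rho)\le c_1(1+\rho)^{k_1}$ for some $c_1,k_1>0$. Thus
\begin{equation}\label{growth}
\|x'\|\le c_1\big(1+\|x\|+\delta(x,x')\big)^{k_1}\qquad\forall x,x'\in H.
\end{equation}
The function $\delta$ is semialgebraic. It is continuous, being the infimum of an equicontinuous family, and it vanishes only where $x=x'$. By (S4),
$$
\|x-x'\|^\nu\le c_2(1+\|x\|+\|x'\|)^{k_2}\,\delta(x,x')
$$
for some $c_2,k_2,\nu>0$. Substituting \eqref{growth} gives \eqref{loj}.
\end{proof}

We can now prove the main result on GVIs.

\begin{theorem}\label{main}
Let $f,g:H\to H$ be polynomial, and let $K$ be a nonempty closed convex semialgebraic set. The following statements are equivalent:
\begin{description}
\item[\rm($a$)] $(f,g)$ has the stable uniqueness property on $K$;
\item[\rm($b$)] GVI$(f+p,g+q,K)$ has exactly one solution $x(p,q)$ for all $p,q\in H$, and there are $c,k,\nu>0$ such that
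\begin{equation}\label{eb}
\|x-x(p,q)\|^\nu\le c\,\big(1+\|x\|+\|N_{p,q}(x)\|\big)^k\,\|N_{p,q}(x)\|\qquad\forall x,p,q\in H .
\end{equation}
\end{description}
In this case every $N_{p,q}$ is a homeomorphism of $H$, and $x(p,q)$ is locally H\"older continuous in $(p,q)$.
\end{theorem}
\begin{proof}
Assume ($a$). Take $E=H$, $a=g-f$, $b=g$ and $T=\Pi_K$, which is semialgebraic by (S1). Then $N_{p,q}(x)=b(x)-T(a(x)+q-p)+q$, so \eqref{delta} and \eqref{sep} define the same function. By Theorem \ref{ax}, $N_{p,q}$ is a homeomorphism, and it has exactly one zero $x(p,q)$. Since $\delta(x,x(p,q))\le\|N_{p,q}(x)\|$, \eqref{loj} gives \eqref{eb}.

Assume ($b$), and fix $x\ne x'$. By \eqref{eb}, $\|N_{p,q}(x)\|$ is bounded away from zero over all $(p,q)$ with $x(p,q)=x'$. Hence $\delta(x,x')>0$.

Finally, \eqref{eb} with $x=0$ shows that $x(p,q)$ is locally bounded. For $x=x(p',q')$ we have $\|N_{p,q}(x)\|\le\|p-p'\|+2\|q-q'\|$, so \eqref{eb} gives the H\"older continuity.
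\end{proof}

Combining Theorem \ref{main} with Proposition \ref{chord} gives the following result.

\begin{corollary}\label{poly}
Let $f,g$ be polynomial and let $K$ be a nonempty polyhedron. If GVI$(f+p,g+q,K)$ has at most one solution for all $p,q$, then it has exactly one for all $p,q$, and \eqref{eb} holds.
\end{corollary}

\begin{remark}
(i) If $T$ is piecewise affine, the infimum in \eqref{sep} is attained. Theorem \ref{ax} then says that if all the mappings $b-T(a(\cdot)+s)$ are injective, they are all surjective. This applies, for instance, to absolute value equations with polynomial data. Taking for $T$ the resolvent of a semialgebraic maximal monotone operator $A$ extends Theorem \ref{main} to the inclusions $0\in f(x)+p+A(g(x)+q)$.

(ii) Throughout the paper, polynomiality is used only through continuity, semialgebraicity and Lemma \ref{br}. Parusi\'nski \cite[Theorems 2.7 and 3.2]{P04} proved that Boolean combinations of real algebraic sets are preserved by injective polynomial images, and that Lemma \ref{br} holds for continuous mappings whose graphs are such sets. Suppose that a mapping is built from polynomials by sums, products, odd roots and quotients with nowhere vanishing denominators. Its graph is an injective projection of the algebraic set that records all intermediate values. So our results hold for these mappings too, which include many non-polynomial weakly homogeneous mappings.
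\end{remark}

\section{Solvability derived from tangent cones}\label{s5}

In this section the sets need not be semialgebraic. Call a class $\mathcal C$ of nonempty closed convex subsets of $H$ \emph{admissible} if $tK+y\in\mathcal C$ for all $K\in\mathcal C$, $t>0$ and $y\in H$, and if every nonempty limit of members of $\mathcal C$ belongs to $\mathcal C$.

\begin{theorem}\label{class}
Let $f,g:H\to H$ be polynomial and let $\mathcal C$ be admissible. If GVI$(f+p,g,K)$ has at most one solution for all $p\in H$ and $K\in\mathcal C$, then it has exactly one, and this solution depends continuously on $(p,K)$.
\end{theorem}
\begin{proof}
Write $N_K:=g-\Pi_K\circ(g-f)$. By \eqref{shift}, $N_K(x)=r$ if and only if $x$ solves GVI$(f-r,g,K+r)$. So $N_K$ is injective for every $K\in\mathcal C$, and the solutions of GVI$(f+p,g,K)$ are those of $N_{K+p}(x)=-p$. It therefore suffices to show that every $N_K$ is proper. Continuity then follows from Lemma \ref{lim}.

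We use downward induction on the dimension of the lineality space $L$ of $K$. Suppose that $\|x_j\|\to\infty$ while $r_j:=N_K(x_j)$ is bounded. Put $y_j:=g(x_j)-r_j$ and $z_j:=f(x_j)-r_j$. Then
\begin{equation}\label{vi}
y_j\in K,\qquad\langle z_j,y-y_j\rangle\ge0\quad\forall y\in K .
\end{equation}
In particular, $z_j\in L^\perp$. After passing to a subsequence there are two cases. If $L=H$, only the first occurs, and it does not use the induction hypothesis.

{\bf Case 1}: $\dist(y_j,L)$ is bounded. Then the polynomial mapping $G:=\Pi_{L^\perp}\circ g+\Pi_L\circ f$ is bounded along $\{x_j\}$. By Lemma \ref{br}, we reach a contradiction once we show that $G$ is injective.

The cone $C:=K^\infty=\lim_{t\downarrow0}tK$ belongs to $\mathcal C$. Its lineality space is $L$, so $C^*-C^*=L^\perp$. Let $G(x)=G(x')$. Then $g(x)-g(x')\in L$, and $f(x)-f(x')=z-z'$ for some $z,z'\in C^*$. For $p:=z-f(x)$ we have $f(x)+p=z$ and $f(x')+p=z'$. Hence both $x$ and $x'$ solve GVI$(f+p,g,g(x)+C)$, and $x=x'$.

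{\bf Case 2}: $\dist(y_j,L)\to\infty$. Consider the translated tangent cones
$$
K_j:=\cl\bigcup_{t\ge1}\big(y_j+t(K-y_j)\big).
$$
The union is increasing, so $K_j$ is a limit of members of $\mathcal C$ and belongs to $\mathcal C$. Also $K\subseteq K_j$ and $K_j+L=K_j$. The inequality in \eqref{vi} extends to all $y\in K_j$, which means that $N_{K_j}(x_j)=r_j$.

Fix $y_0\in K$ and put $d_j:=\Pi_{L^\perp}(y_j-y_0)$, so that $\|d_j\|\to\infty$. Passing to a subsequence, assume that $K_j\to K'\in\mathcal C$ and $d_j/\|d_j\|\to d\in L^\perp$. For every $\tau\le1$,
$$
y_0+\tau d_j\in y_j+(1-\tau)(y_0-y_j)+L\subseteq K_j .
$$
Hence $K'$ contains the line $y_0+\mathbb Rd$, as well as $K$. Its lineality space is thus strictly larger than $L$, and $N_{K'}$ is a homeomorphism by the induction hypothesis. The injections $N_{K_j}$ converge locally uniformly to $N_{K'}$, and $N_{K_j}(x_j)=r_j$ is bounded. This contradicts Lemma \ref{lim}.
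\end{proof}

Example \ref{hyp} shows that closedness under limits cannot be omitted.

\begin{corollary}\label{cone}
Let $K$ be any closed convex cone, and let the polynomial pair $(f,g)$ have the stable uniqueness property on $K$. Then GVI$(f+p,g+q,K)$ has exactly one solution for all $p,q$, and it depends continuously on $(p,q)$.
\end{corollary}
\begin{proof}
Since $tK=K$ for $t>0$, the nonempty limits of translates of $K$ form an admissible class. The natural mapping of GVI$(f+p,g,K-q)$ is $N_{p,q}$. If $K-q_j\to K'$, then the natural mapping of GVI$(f+p,g,K')$ is the pointwise limit of $N_{p,q_j}$. Its values at $x\neq x'$ are at least $\delta(x,x')>0$ apart, so it has at most one zero. Now apply Theorem \ref{class}.
\end{proof}

\section{Solvability derived under plain uniqueness}\label{s6}

A \emph{second-order cone} is a cone $\{(y_0,\bar y)\in\mathbb R\times\mathbb R^{n-1}\mid y_0\ge\|\bar y\|\}$ with $n\ge3$. For such a cone $D$ is not closed. Nevertheless, the stability assumption can be removed.

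\begin{theorem}\label{soc}
Let $f,g:H\to H$ be polynomial, and let $K$ be a product of finitely many polyhedral cones and second-order cones. If GVI$(f+p,g+q,K)$ has at most one solution for all $p,q$, then it has exactly one for all $p,q$, and every $N_{p,q}$ is a homeomorphism of $H$.
\end{theorem}

The proof shows that differences of $\Psi$ automatically avoid a part of the boundary of $D$. Call $w\in H\times H$ \emph{accessible} if there are $m^0\in M$, an open neighbourhood $U$ of $m^0$ in $M$, and vectors $\varepsilon_j\to0$ such that
$$
w+\varepsilon_j+m-m^0\in D\qquad\text{for all } m\in U\text{ and all } j .
$$
Every point $m^0-m^1$ of $D$ is accessible, with $\varepsilon_j=0$. For a product of cones, a point is accessible if each of its blocks is.

\begin{lemma}\label{acc}
If $(f,g)$ has the uniqueness property on $K$ and $x\ne x'$, then $\Psi(x)-\Psi(x')$ is not accessible.
\end{lemma}
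\begin{proof}
By Proposition \ref{chord}, $\Phi(x,m):=\Psi(x)-m$ is a continuous injection of $H\times M$ into $H\times H$. Since $M$ is homeomorphic to $H$, the mapping $\Phi$ is open. Suppose that $w:=\Psi(x)-\Psi(x')$ is accessible. The open set $\Phi((H\setminus\{x'\})\times U)$ contains $\Psi(x)-m^0$. So for large $j$ there are $x''\ne x'$ and $m\in U$ with $\Psi(x'')-m=\Psi(x)-m^0+\varepsilon_j$. Then $\Psi(x'')-\Psi(x')=w+\varepsilon_j+m-m^0\in D$, contrary to Proposition \ref{chord}.
\end{proof}

\begin{lemma}\label{cover}
Let $K$ be as in Theorem \ref{soc}. There is a compact set $\mathcal V$ of linear mappings $V:H\to H$ such that the subspaces
$$
L_V:=\{(u,v)\mid(I-V)u+Vv=0\},\qquad V\in\mathcal V,
$$
cover $M$ and consist of accessible points.
\end{lemma}
\begin{proof}
By taking block diagonal mappings, it suffices to treat one factor.

Let $K$ be a polyhedral cone. Then $M$ is the union of the convex cones $F\times(K^*\cap F^\perp)$ over the faces $F$ of $K$, and $K^*\cap F^\perp$ spans $F^\perp$. If $V$ is the orthogonal projection onto the span of $F$, then $L_V$ is the span of this convex cone, and so lies in $D$. These finitely many projections have the required properties.

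Now let $K$ be a second-order cone, so that $K^*=K$. Put $J(y_0,\bar y):=(-y_0,\bar y)$ and $[u,v]:=\langle u,Jv\rangle$. We first show the following result.

\medskip
{\bf R1}. Let $[u,u]>0$, $[v,v]>0$ and $\langle u,v\rangle<0$. If $\langle u,v\rangle^2>[u,u][v,v]$, or if $Jv=-u$, then $(u,v)\in D$.
\medskip

In the first case $u$ and $Jv$ span a plane on which $[\cdot,\cdot]$ is indefinite, because their Gram determinant is negative. In the second case $u$ and $(1,0)$ span such a plane, and it contains $Jv$. The plane has a basis $d,d'\in K$ with $[d,d]=[d',d']=0$ and $[d,d']<0$. A vector of the plane has positive square exactly when its two coordinates have opposite signs. After exchanging $d$ and $d'$ if necessary,
$$
u=\sigma d-\sigma'd',\qquad Jv=-\tau d+\tau'd',\qquad\sigma,\sigma'>0,\quad\tau\tau'>0 .
$$
Since $0>\langle u,v\rangle=[u,Jv]=(\sigma\tau'+\sigma'\tau)[d,d']$, we have $\tau,\tau'>0$. The vectors $-Jd$ and $-Jd'$ lie in $K$ and are orthogonal to $d$ and $d'$, respectively. Hence
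$$
(u,v)=(\sigma d,-\tau Jd)-(\sigma'd',-\tau'Jd')\in D,
$$
which proves {\bf R1}.

For a unit vector $\omega\in\mathbb R^{n-1}$ put $e:=(1,\omega)/\sqrt2$ and $e':=(1,-\omega)/\sqrt2$. Write $(\alpha,\xi,\gamma)$ for $\alpha e+\xi+\gamma e'$, where $\xi\perp e,e'$. In these coordinates
$$
K=\{(\alpha,\xi,\gamma)\mid\alpha,\gamma\ge0,\ 2\alpha\gamma\ge\|\xi\|^2\},\qquad J(\alpha,\xi,\gamma)=(-\gamma,\xi,-\alpha).
$$
Let $V_\omega(\alpha,\xi,\gamma):=(\alpha,\xi/2,0)$, and let $\mathcal V$ consist of $0$, $I$ and all the $V_\omega$. This set is compact. The subspaces $L_0=\{0\}\times H$ and $L_I=H\times\{0\}$ lie in $D$, because $K-K=H$. The subspace $L_{V_\omega}$ consists of the points
$$
w=(u,v),\qquad u=(\alpha,\xi,0),\quad v=(0,-\xi,\gamma).
$$
A point of $M$ with both components nonzero has the form $(\alpha e,\gamma e')$ for some $\omega$. So these subspaces cover $M$.

It remains to show that such a point $w$ is accessible. If $\xi=0$, then $w$ lies in the span of $\mathbb R_+e\times\mathbb R_+e'\subseteq M$, so $w\in D$. If $\xi\ne0$ and $\alpha=\gamma$, then $w\in D$ by {\bf R1}. Let $\xi\ne0$ and $\alpha\ne\gamma$. Exchanging $u$ with $v$ and $\omega$ with $-\omega$ preserves $M$ and exchanges $\alpha$ with $\gamma$. So we may assume $\alpha>\gamma$.

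Fix $\beta\in(0,\alpha-\gamma)$ and put $m^0:=(2\beta e,\beta e')$. The points of $M$ near $m^0$ are
$$
m=\Big(\lambda\big(1,\theta,\tfrac12\|\theta\|^2\big),\ \mu\big(\tfrac12\|\theta\|^2,-\theta,1\big)\Big)
$$
with $(\lambda,\mu,\theta)$ near $(2\beta,\beta,0)$. For $\varepsilon>0$ write $w+(\varepsilon e',0)+m-m^0=(u',v')$. Then $u'=(A,P,s)$ and $v'=(t,-Q,B)$, where
\begin{align*}
A&=\alpha+\lambda-2\beta,& P&=\xi+\lambda\theta,& s&=\varepsilon+\tfrac12\lambda\|\theta\|^2,\\
B&=\gamma+\mu-\beta,& Q&=\xi+\mu\theta,& t&=\tfrac12\mu\|\theta\|^2 .
\end{align*}
The three numbers
$$
[u',u']=\|P\|^2-2As,\quad[v',v']=\|Q\|^2-2Bt,\quad-\langle u',v'\rangle=\langle P,Q\rangle-At-Bs
$$
tend to $\|\xi\|^2>0$ as $m\to m^0$ and $\varepsilon\to0$. Put
$$
k_1:=A\|Q\|^2-B\langle P,Q\rangle,\qquad k_2:=A\langle P,Q\rangle-B\|P\|^2.
$$
We have $\|P\|^2\|Q\|^2-\langle P,Q\rangle^2=(\lambda-\mu)^2(\|\xi\|^2\|\theta\|^2-\langle\xi,\theta\rangle^2)$. Expanding gives
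\begin{align*}
\langle u',v'\rangle^2-[u',u'][v',v']
&=(At-Bs)^2+2sk_1-2tk_2-\big(\|P\|^2\|Q\|^2-\langle P,Q\rangle^2\big)\\
&\ge2\varepsilon k_1+\|\theta\|^2\big\{\lambda k_1-\mu k_2-(\lambda-\mu)^2\|\xi\|^2\big\}.
\end{align*}
As $m\to m^0$, both $k_1$ and $k_2$ tend to $(\alpha-\gamma)\|\xi\|^2>0$, and the expression in braces tends to $\beta(\alpha-\gamma-\beta)\|\xi\|^2>0$. By {\bf R1}, $(u',v')\in D$ for all $m$ in a fixed neighbourhood of $m^0$ and all small $\varepsilon>0$. Thus $w$ is accessible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{soc}]
For $V\in\mathcal V$ put $G_V:=(I-V)\circ g+V\circ f$. If $G_V(x)=G_V(x')$, then $\Psi(x)-\Psi(x')\in L_V$, so $x=x'$ by Lemmas \ref{acc} and \ref{cover}. By Lemma \ref{br}, every $G_V$ is a homeomorphism.

Since $N_{p,q}$ is injective, it suffices to show that it is proper. Suppose that $\|x_j\|\to\infty$ while $r_j:=N_{p,q}(x_j)$ is bounded. By \eqref{shift} and Lemma \ref{cover}, $\Psi(x_j)+(q-r_j,p-r_j)\in L_{V_j}$ for some $V_j\in\mathcal V$. Hence $G_{V_j}(x_j)$ is bounded. Along a subsequence, $V_j\to V\in\mathcal V$, and $G_{V_j}\to G_V$ locally uniformly. This contradicts Lemma \ref{lim}.
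\end{proof}

The next example is covered by Theorem \ref{soc}, but neither by Theorem \ref{main} nor by results that require a trivial recession problem.

\begin{example}
Let $K\subseteq\mathbb R^3$ be the second-order cone, with the coordinates used above. Let $g(x)=x$ and $f(\alpha,\xi,\gamma)=(-\xi,\alpha+\xi^3,\gamma^3)$. For $x\ne x'$, the difference $(u,v)=\Psi(x)-\Psi(x')$ satisfies $\langle u,v\rangle>0$ unless $u=(\tau,0,0)$ and $v=(0,\tau,0)$ with $\tau\ne0$.

Suppose that such a pair equals $(y,z)-(y',z')$ with both points in $M$. From $\langle u,v\rangle=0$ we get $\langle y,z'\rangle=\langle y',z\rangle=0$. Then $z,z'\in K\cap u^\perp=\mathbb R_+e'$, which is impossible because $v\notin\mathbb Re'$. So the uniqueness property holds, and all the problems are uniquely solvable.

Uniqueness is not stable, because
$$
\Big(\big(1,-\tfrac1j,\tfrac1{2j^2}\big),\big(\tfrac1{2j},1,j\big)\Big)-(0,je')\in D
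$$
converges to $\Psi(e)-\Psi(0)$. Also $f^\infty(e)=0$, so $e$ is a nonzero solution of the recession problem.
\end{example}

\section{Subcases of polynomial GVIs}\label{s7}

\subsection{Reducing to monotone and Cartesian VIs}

Let $H=H_1\times\cdots\times H_l$, and write $f_i,g_i$ for the components of $f,g$ in $H_i$.

\begin{corollary}\label{cart}
For polynomial $f,g$, the following statements are equivalent:
\begin{description}
\item[\rm($a$)] $\max_i\langle f_i(x)-f_i(x'),g_i(x)-g_i(x')\rangle>0$ for all $x\ne x'$ in $H$;
\item[\rm($b$)] GVI$(f+p,g,K_1\times\cdots\times K_l)$ has exactly one solution for every $p$ and all nonempty closed convex sets $K_i\subseteq H_i$.
\end{description}
In particular, if $f$ is strictly monotone with respect to $g$ on $H$, then GVI$(f,g,K)$ has exactly one solution for every nonempty closed convex set $K$.
\end{corollary}
\begin{proof}
The products $K_1\times\cdots\times K_l$ form an admissible class. For two solutions over a product, every inner product in ($a$) is nonpositive. So ($a$) implies ($b$) by Theorem \ref{class}. If ($a$) fails at $x\ne x'$, let $K_i$ be the segment joining $g_i(x)$ and $g_i(x')$, and put $p:=-(f(x)+f(x'))/2$. Then both $x$ and $x'$ are solutions.
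\end{proof}

For $l=1$, the corollary dispenses with the strong monotonicity and the Lipschitz-type condition of \cite{PY95}. It also dispenses with the degree condition and the condition $\langle f^\infty,g^\infty\rangle\ne0$ of \cite{BHZ20}. In exchange, the mappings are polynomial and strict monotonicity is assumed on $H$ rather than on $K$. By Example \ref{ray}, strict monotonicity on $K$ alone is not enough.

\subsection{Reducing to CPs}

{\bf I. Polynomial CPs}. The characterization of $P$-matrices by unique solvability \cite{STW58} has the following polynomial analogue.

\begin{corollary}
Let $f,g:\mathbb R^n\to\mathbb R^n$ be polynomial. The problem
$$
g(x)+q\ge0,\qquad f(x)+p\ge0,\qquad\langle f(x)+p,g(x)+q\rangle=0
$$
has exactly one solution for all $p,q$ if and only if
$$
\max_i\,[f_i(x)-f_i(x')][g_i(x)-g_i(x')]>0\quad\text{for all } x\ne x'\text{ in }\mathbb R^n.
$$
In this case the error bound \eqref{eb} holds.
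\end{corollary}
\begin{proof}
For $K=\mathbb R^n_+$ we have $D=\{(u,v)\mid u_iv_i\le0\ \forall i\}$. Apply Proposition \ref{chord} and Corollary \ref{poly}.
\end{proof}

The existence results for $P$-functions in \cite{BHZ20,G17} require the $P$-property only on the orthant, but they also require a trivial recession problem. The error bounds in \cite{PN19} concern a single problem and have explicit exponents. The exponents in \eqref{eb} are not explicit, but one bound serves for all $(p,q)$.

\medskip
{\bf II. Semidefinite CPs}. Let $H$ be the space of real symmetric $n\times n$ matrices and $K$ the positive semidefinite cone. Strict monotonicity asks that the matrix product
\begin{equation}\label{prod}
\big(g(X)-g(X')\big)\big(f(X)-f(X')\big)
\end{equation}
have positive trace. A single positive or nonreal eigenvalue is enough.

\begin{corollary}
Let $f,g$ be polynomial. Suppose that for all $X\ne X'$ the matrix \eqref{prod} has an eigenvalue in $\mathbb C\setminus(-\infty,0]$. Then GVI$(f+p,g+q,K)$ has exactly one solution for all $p,q$, and \eqref{eb} holds.
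\end{corollary}
\begin{proof}
Let $\Sigma$ be the closed set of pairs $(U,V)\in H\times H$ such that $UV$ has all its eigenvalues in $(-\infty,0]$. By Proposition \ref{chord} and Theorem \ref{main}, it suffices to show that $D\subseteq\Sigma$.

For $(Y,Z)\in M$ and $\mu>0$, put $W:=Y-Z$ and $Y_\mu:=\frac12\big(W+(W^2+4\mu I)^{1/2}\big)$. Then $Y_\mu$ is positive definite, $\mu Y_\mu^{-1}=Y_\mu-W$, and $(Y_\mu,\mu Y_\mu^{-1})\to(Y,Z)$ as $\mu\downarrow0$. Define $\tilde Y_\mu$ in the same way from a second point of $M$. The matrix $R:=Y_\mu\tilde Y_\mu^{-1}$ has positive eigenvalues, so
$$
(Y_\mu-\tilde Y_\mu)(\mu Y_\mu^{-1}-\mu\tilde Y_\mu^{-1})=\mu(2I-R-R^{-1})
$$
has all its eigenvalues in $(-\infty,0]$. Letting $\mu\downarrow0$ gives $D\subseteq\Sigma$.
\end{proof}

\section{Conclusion}\label{s8}

For polynomial GVIs, we deduced existence from uniqueness under variation of both constant terms, without any assumption at infinity. Plain uniqueness suffices over polyhedra, over products of second-order cones, and on admissible classes of closed convex sets. Stable uniqueness suffices over every closed convex cone and every closed convex semialgebraic set, and in the latter case it characterizes unique solvability with a uniform error bound.

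Two questions are left open. We do not know whether plain uniqueness suffices over every closed convex cone, and in particular over semidefinite cones of arbitrary order. We also do not know whether stable uniqueness implies existence over every closed convex set.

\end{document}
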